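# Optimal testing in functional analysis of variance with few replicates and noise of bounded covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests for the main effect and the interactions in a functional analysis of variance model with a fixed number $N\ge2$ of independent curves per group. The noise is centred and its covariance operator is bounded by a known level $\epsilon^2$. Its distribution and its dependence along a curve are otherwise arbitrary and unknown, and may differ between groups. The alternatives lie in a Besov ball $B^s_{p,q}$ on $[0,1]^d$ and are separated from zero in $L^2$-norm. We find the minimax rate of testing as $\epsilon\to0$, and the exact price of adapting to the smoothness, for all $1\le p,q\le\infty$ and $s>d(1/p-1/2)_+$, except for finitely many values of $s$ for each $p<2$.

In the usual range $sp>d$, three replicates always give the rate of the Gaussian white noise model, whereas two lose a power of $\epsilon$ if $p<2$. Adaptation costs an explicit power of $\log(1/\epsilon)$ in place of an iterated logarithm. Its lower bound uses noise built from quadrics over finite fields. When the groups share one noise distribution, we also give a permutation test for the interactions that needs neither $\epsilon$ nor the smoothness and is optimal within a logarithmic factor.

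KEYWORDS: Adaptive Testing; Besov Spaces; Dependent Noise; Functional Analysis of Variance; Heavy Tails; Permutation Tests; Replication; Wavelets.

## 1. INTRODUCTION

Many experiments record a few curves or images, at high resolution, under each of several conditions. *Functional analysis of variance* (FANOVA) asks whether the response varies over its domain and whether its shape depends on the condition. Abramovich, Antoniadis, Sapatinas & Vidakovic (2004) obtained minimax tests for these questions under Gaussian white noise, from the detection theory of Ingster (1993), Spokoiny (1996) and Lepski & Spokoiny (1999). Recorded curves, however, contain correlated errors, artefacts and subject effects. Indeed, the imaging example of Abramovich *et al.* (2004) found a significant difference between two baseline scans. This paper asks how much of the optimality theory survives without a model for the noise, and how many replicates are needed to replace such a model.

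We observe $N$ replicates in each of $r\ge2$ groups,

$$dY_{i\ell}(\mathbf t)=m_i(\mathbf t)\,d\mathbf t+\epsilon\,dW_{i\ell}(\mathbf t),\qquad i=1,\dots,r;\quad \ell=1,\dots,N;\quad \mathbf t\in[0,1]^d. \tag{1}$$

The response functions have the usual decomposition

$$m_i(\mathbf t)=m_0+\mu(\mathbf t)+a_i+\gamma_i(\mathbf t), \tag{2}$$

where $\int\mu=\int\gamma_i=0$, $\sum_ia_i=0$ and $\sum_i\gamma_i\equiv0$. The noise terms are independent random linear functionals, identically distributed within each group. Beyond this we assume only that

$$\mathbb E\int f\,dW_{i\ell}=0,\qquad \mathbb E\Big(\int f\,dW_{i\ell}\Big)^2\le\|f\|_2^2,\qquad f\in L^2([0,1]^d). \tag{3}$$

Condition (3) allows heteroscedastic errors, stationary errors with bounded spectrum and spiky random effects. No moment beyond the second need exist.

Several earlier works relax the white noise assumption. Abramovich & Angelini (2006) and Antoniadis & Sapatinas (2007) added random effects of a specified form. Patilea & Saidi (2026) and Mostafaiy & Dawood (2026) treat dependence within subjects as the number of subjects grows. Marteau & Sapatinas (2017) dropped normality and independence for a single observed sequence and ellipsoidal alternatives, and found that the Gaussian rates are then lost in general. For vectors, Blanchard & Fermanian (2021) considered Gaussian or bounded data with unknown covariance, and Wang, Yang & Tsybakov (2024) considered sparse means in correlated noise. Closest to our problem are Comminges *et al.* (2021) and Li *et al.* (2023), who obtained rates for sparse signals when the noise has independent heavy-tailed entries. The latter showed, in a change point model, that sparsity does not help with fewer than four moments. To our knowledge, the rates over Besov balls in model (1)-(3) have not been determined.

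Put

$$s'=s-d\Big(\frac1p-\frac12\Big)_+,\qquad \sigma=\min\{Ns',\ s+s'\}. \tag{4}$$

We show that, for $s'>0$ and apart from one boundary case, the minimax rate is $\epsilon^{2\sigma/(2\sigma+d)}$. The Gaussian rate corresponds to $\sigma=s+s'$. Thus a finite number of replicates fully replaces the noise model, and three are enough when $sp>d$. For $p\ge2$ this rate follows from familiar cross-product statistics (Bai & Saranadasa, 1996; Chen & Qin, 2010). The difficulty lies in the spatially inhomogeneous case $p<2$, where the classical tests depend on Gaussian tails and on the independence of the wavelet coefficients. We then determine the price of adaptation for every $p$ and every $N\ge2$, again excluding boundary cases. It is a power of $\log(1/\epsilon)$ whose exponent passes through $N$ regimes.

Section 2 states the hypotheses and definitions. Section 3 contains the tests and the main results, Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

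## 2. FORMULATIONS AND DEFINITIONS

### 2.1 The hypotheses to be tested

Let $B^s_{p,q}(C)$ be a Besov ball of radius $C>0$, with $1\le p,q\le\infty$ and $s'>0$. We consider the two problems

$$H_0:\mu\equiv0\qquad\text{versus}\qquad H_1:\mu\in B^s_{p,q}(C),\ \ \|\mu\|_2\ge\rho, \tag{5}$$

$$H_0:\gamma_1\equiv\dots\equiv\gamma_r\equiv0\qquad\text{versus}\qquad H_1:\gamma_1,\dots,\gamma_r\in B^s_{p,q}(C),\ \ \max_i\|\gamma_i\|_2\ge\rho. \tag{6}$$

The components of (2) that are not tested are unrestricted. The integers $N$, $r$ and $d$ are fixed. We take $\epsilon\le1/2$ and write $L=\log_2(1/\epsilon)$.

### 2.2 Basic definitions

For a test $\phi$, let $\alpha(\phi)$ and $\beta_s(\phi,\rho)$ be the suprema of its error probabilities under $H_0$ and $H_1$. Both suprema also range over all noise distributions satisfying (3). We call $\rho(\epsilon)$ the *minimax rate* if

(i) $\inf_\phi[\alpha(\phi)+\beta_s(\phi,c_\epsilon\rho(\epsilon))]\to1$ as $\epsilon\to0$, whenever $c_\epsilon\to0$;

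(ii) for all $\alpha,\beta\in(0,1)$ there are a constant $c$ and tests $\phi_\epsilon$ with $\alpha(\phi_\epsilon)\le\alpha$ and $\beta_s(\phi_\epsilon,c\rho(\epsilon))\le\beta$ for all small $\epsilon$.

Under Gaussian white noise and for $sp>d$, the minimax rate is $\epsilon^{4s''/(4s''+d)}$ with $s''=(s+s')/2$, and adaptation costs a power of $\log L$ (see Abramovich *et al.*, 2004, Section 2.2).

### 2.3 Wavelet background

Fix an orthonormal periodic wavelet basis. It consists of the constant function and, at each level $j\ge0$, of $D_j=(2^d-1)2^{jd}$ wavelets. For a function with integral zero, let $\theta_j\in\mathbb R^{D_j}$ be its coefficients at level $j$. We define $B^s_{p,q}(C)$ by requiring the sequence $2^{j(s+d/2-d/p)}\|\theta_j\|_p$ to have $\ell_q$-norm at most $C$. For sufficiently regular wavelets this norm is equivalent to the usual one (Meyer, 1992). With $\bar p=\min(p,2)$, every member of the ball satisfies

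$$\|\theta_j\|_2\le\|\theta_j\|_{\bar p}\le 2^{d/2}C\,2^{-js'}. \tag{7}$$

## 3. MAIN RESULTS

### 3.1 Testing in the replicated model

For problem (5), let $Z_\ell$ be the wavelet coefficients of $r^{-1}\sum_iY_{i\ell}$, and put $\eta=\epsilon/\sqrt r$. For problem (6) and each $i\ge2$, let $Z_\ell$ be those of $Y_{i\ell}-Y_{1\ell}$, and put $\eta=\sqrt2\,\epsilon$. In each case

$$Z_1,\dots,Z_N\ \text{are independent},\qquad \mathbb EZ_\ell=\theta,\qquad \operatorname{Cov}(Z_\ell)\preceq\eta^2I. \tag{8}$$

Under $H_0$ we have $\theta=0$. Under $H_1$, at least one of these samples has $\theta\in B^s_{p,q}(2C)$ and $\|\theta\|_2\ge\rho/2$.

Fix a level $j$ and a *screening factor* $\lambda\in\{1,2,4,\dots\}$, and restrict the $Z_\ell$ to that level. Let $S_0$ contain all $D_j$ positions, and put $n_\ell=\lceil D_j\lambda^{-\ell}\rceil$. For $\ell=1,\dots,N-1$ define:

* $S_\ell$, the $n_\ell$ positions $k\in S_{\ell-1}$ with the largest $|Z_{\ell k}|$, ties being broken by position;
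* $v_\ell$, the restriction of $Z_\ell$ to $S_{\ell-1}$, scaled to unit length (or zero if it vanishes);
* $U_\ell=\langle v_\ell,Z_{\ell+1}\rangle$.

Given weights $w(j,\lambda)\in(0,1]$ with finite sum $|w|$, and an integer $1\le\bar u\le N-1$, set

$$T_{\bar u}=\sup_{j,\lambda}\ \max_{1\le u\le\bar u}\Big\{w(j,\lambda)\prod_{\ell=N-u}^{N-1}U_\ell^2\Big\}^{1/(2u)}. \tag{9}$$

For example, when $N=3$ and $\bar u=1$, the first replicate selects positions, the second gives a direction on them, and the third is projected on that direction.

If $\theta=0$, then $\mathbb E(U_\ell^2\mid Z_1,\dots,Z_\ell)\le\eta^2$, so the product in (9) has mean at most $\eta^{2u}$. Markov's inequality gives

$$P(T_{\bar u}>x\eta)\le\bar u\,|w|\,x^{-2},\qquad x\ge1. \tag{10}$$

Our test rejects $H_0$ if, for one of the samples (8),

$$T_{\bar u}>\eta\,\max\{1,(rN|w|/\alpha)^{1/2}\}. \tag{11}$$

By (10) it has level $\alpha$ for every $\epsilon$.

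The ingredients of (9) have precedents. Successive screening is the idea of distilled sensing (Haupt, Castro & Nowak, 2011), and Li *et al.* (2023) select coordinates on one half of a sample. Projection on an independently estimated direction underlies cross U-statistics (Kim & Ramdas, 2024). The product is a test supermartingale (Ramdas *et al.*, 2023).

### 3.2 Minimax tests

**Nonadaptive minimax test.** Suppose that $s$ and $p$ are known. If $Ns'\ge s+s'$, put $j_*=4L/(2\sigma+d)$ and $\lambda_*=1$. Otherwise put $j_*=2NL/(2\sigma+d)$ and $\lambda_*=2^{j_*d/N}$. Let

$$w(j,\lambda)=\big(1+|j-j_*|+|\log_2(\lambda/\lambda_*)|\big)^{-3}. \tag{12}$$

**Theorem 3.1** *Let $N\ge2$, $1\le p,q\le\infty$ and $s'>0$. If $p<2$, assume that $N\ne1+s/s'$. Then the minimax rate in both (5) and (6) is*

$$\rho_N(\epsilon)=\epsilon^{2\sigma/(2\sigma+d)},\qquad\sigma=\min\{Ns',\,s+s'\}.$$

*It is attained by the test (11) with $\bar u=1$ and the weights (12). The lower bound (i) already holds for one known noise distribution, depending on $\epsilon$, that is common to all groups and has independent wavelet coefficients.*

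**Remark 3.1** If $sp>d$, then $s-s'<s'$, so the excluded case does not occur. Every $N\ge3$ then gives the Gaussian rate. For $N=2$ and $p<2$ the rate is $\epsilon^{4s'/(4s'+d)}$, which is slower by a power of $\epsilon$.

**Remark 3.2** The formula also holds for $N=1$. Choose $j$ such that $2^{-js'}$ is of order $\epsilon D_j^{1/2}$. The upper bound follows from Markov's inequality for the sum of squares up to level $j$. For the lower bound, place $\pm\epsilon D_j^{1/2}$ at one random position of that level if $p<2$, and independent values $\pm\epsilon$ at all its positions if $p\ge2$. A small multiple of this vector is both an admissible noise and a random alternative.

**Adaptive minimax test.** We now use weights that do not involve the Besov ball:

$$w(j,\lambda)=\frac{L}{(L+j)^2}\,\max_{a\in\mathcal A_j}\big(1+|\log_2\lambda-a|\big)^{-2}, \tag{13}$$

$$\mathcal A_j=\Big\{0,\ \frac{jd+\log_2L}{N}\Big\}\cup\Big\{\frac{2\log_2L}{u(u+1)}:\ u=1,\dots,N-2\Big\}.$$

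Their sum is at most $8N$. Put $h=2N-1-2s/s'$ and

$$\nu=\begin{cases}1,&h\le1,\\[2pt] \dfrac1u-\dfrac{h-u}{u(u+1)},&u\le h\le u+1,\quad u=1,\dots,N-2,\\[8pt] \dfrac1{N-1},&h\ge N-1.\end{cases} \tag{14}$$

Thus $\nu$ interpolates $1/h$ linearly between the integers $1,\dots,N-1$ and is constant outside them. Define

$$\bar\rho_N(\epsilon,s)=\rho_N(\epsilon)\,L^{\nu s'/(2\sigma+d)}.$$

**Theorem 3.2** *Let $N\ge2$, $1\le p,q\le\infty$ and $C>0$. Let $\mathcal I$ be a compact interval, of positive length, of values of $s$ for which $s'>0$ and, if $p<2$, $h\notin\{1,\dots,N-1\}$. The following hold in both (5) and (6).*

*(a) Let $\phi^*$ be the test (11) with $\bar u=N-1$ and the weights (13). It does not depend on $s,p,q,C$ or $\mathcal I$. For every $\beta>0$ there is a constant $c$ such that, for all small $\epsilon$,*

$$\alpha(\phi^*)\le\alpha,\qquad\sup_{s\in\mathcal I}\beta_s\big(\phi^*,c\,\bar\rho_N(\epsilon,s)\big)\le\beta .$$

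*(b) If $c_\epsilon\to0$ as $\epsilon\to0$, then*

$$\inf_\phi\Big[\alpha(\phi)+\sup_{s\in\mathcal I}\beta_s\big(\phi,c_\epsilon\,\bar\rho_N(\epsilon,s)\big)\Big]\to1 .$$

**Remark 3.3** For $p\ge2$, which includes the Hölder and Sobolev classes, no value of $s$ is excluded and

$$\bar\rho_N=\big(\epsilon^4L^{1/(N-1)}\big)^{s/(4s+d)}.$$

The Gaussian adaptive rate has $\log L$ in place of $L^{1/(N-1)}$. Each further replicate lowers the price of adaptation, but no fixed number recovers the Gaussian price.

**Remark 3.4** Besov balls are nested in $s$, and $\sigma$ is continuous in $s$. Hence the rates at the excluded values are still $\epsilon^{2\sigma/(2\sigma+d)+o(1)}$.

**A permutation test for the interactions.** Suppose that all groups have the same noise distribution and that $\epsilon$ is unknown. Use the weights

$$w(j,\lambda)=(1+j)^{-2}(1+\log_2\lambda)^{-2}. \tag{15}$$

Fix $i\ge2$ and consider the $\frac12\binom{2N}{N}$ ways to split the curves of groups $1$ and $i$ into two halves. An enumeration of each half gives $N$ differences, and hence a value of $T_1$. The *score* of a split is the minimum of $T_1$ over all enumerations. Reject $H_0$ in (6) if, for some $i$, the true split has a strictly larger score than every other split.

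**Theorem 3.3** *Let all groups have the same noise distribution. Whether or not (3) holds, the Type I error probability of this test is at most $2(r-1)/\binom{2N}{N}$. Under (3) and the assumptions of Theorem 3.1, for every $\beta>0$ there is a constant $c$ such that, for all small $\epsilon$, its Type II error probability at separation $c\,\rho_N(\epsilon)L$ is at most $\beta$.*

By the last assertion of Theorem 3.1, this separation is optimal within the factor $L$, even among tests that know the noise distribution.

## 4. EXAMPLES

The table gives $\bar\rho_N$ for three Besov classes with $d=1$. Deleting the power of $L$ gives $\rho_N$.

| Class | $N=2$ | $N=3$ | $N=4$ | Gaussian nonadaptive rate |
|---|---|---|---|---|
| $s=1,\ p\ge2$ | $\epsilon^{4/5}L^{1/5}$ | $\epsilon^{4/5}L^{1/10}$ | $\epsilon^{4/5}L^{1/15}$ | $\epsilon^{4/5}$ |
| $s=5/4,\ p=1$ | $\epsilon^{3/4}L^{3/16}$ | $\epsilon^{4/5}L^{1/10}$ | $\epsilon^{4/5}L^{1/20}$ | $\epsilon^{4/5}$ |
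| $s=4/5,\ p=1$ | $\epsilon^{6/11}L^{3/22}$ | $\epsilon^{9/14}L^{3/28}$ | $\epsilon^{11/16}L^{1/16}$ | $\epsilon^{11/16}$ |

The first two classes have the same Gaussian rate, yet one needs two replicates to reach it and the other needs three. The third class has $sp<1$ and needs four.

The imaging experiment in Abramovich *et al.* (2004) has four activation scans and four baseline scans. For such a design, with independent and identically distributed errors across scans, the test of Theorem 3.3 has level at most $1/35$ whatever the spatial correlation. It requires no variance estimate and no choice of thresholds.

## 5. CONCLUDING REMARKS AND POSSIBLE EXTENSIONS

Under a covariance bound alone, the difficulty of testing in FANOVA is governed by the number of replicates. More than $1+s/s'$ of them restore the Gaussian minimax rate, and further replicates reduce the price of adaptation according to (14).

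Several questions remain. We have not determined the exact rates at the excluded values of $s$. Except when $h<1$, the proof of Theorem 3.2(b) uses different noise distributions in different groups, so the exact price of adaptation under a common distribution is open. The critical value in (11) is conservative, and we have not studied finite sample power. Finally, (3) is a worst-case bound. Faster rates should be possible when the covariance is known to decrease with the resolution level.

## APPENDIX

The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $\epsilon$, on the level or on the noise distribution. Put

$$\kappa=s/s'-1,\qquad e_u=N-2-(u-1)/2 .$$

Then

$$1-\bar p/2=\kappa s'\bar p/d,\qquad e_u-\kappa=(h-u)/2 . \tag{16}$$

### A.1 Upper bounds

**Lemma A.1** *For all $\beta,x>0$ there are constants $K$ and $R$, depending only on $N,\beta,x$, with the following property in model (8). Fix $j$, $\lambda$ and $u\le\bar u$, and write $D=D_j$, $w=w(j,\lambda)$. Let*

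$$A=\eta^{-2}\|\theta_j\|_2^2\ \text{ if }\lambda=1,\qquad A=\eta^{-2}\sum_k\theta_{jk}^2\,\mathbf 1(\theta_{jk}^2\ge K\lambda\eta^2)\ \text{ if }\lambda>1.$$

*Suppose that*

$$A\ge R\big\{(Dw^{-1/u}\lambda^{-e_u})^{1/2}+w^{-1}\big\} \tag{17}$$

*and, if $\lambda>1$, that $D^{1/N}\ge R/w$. Then $P(T_{\bar u}>x\eta)\ge1-\beta$.*

PROOF. Take $\eta=1$ and $\beta<1$, drop the index $j$, and write $Z_\ell=\theta+\xi_\ell$. Put $\Gamma=4N/\beta$, $K_\ell=16^{N-\ell}\Gamma$ and $K=K_0$. Let

$$B_\ell=\{k\in S_\ell:\theta_k^2\ge K_\ell\lambda\},\qquad H_\ell=\sum_{k\in B_\ell}\theta_k^2,\qquad A_\ell=\sum_{k\in S_\ell}\theta_k^2 .$$

Call $k\in B_{\ell-1}$ *bad* if $|\xi_{\ell k}|>|\theta_k|/2$, and *good* otherwise. Given the earlier replicates, Chebyshev's inequality bounds the mean of $\sum_{k\text{ bad}}\theta_k^2$ by $4|B_{\ell-1}|\le H_{\ell-1}/(4\Gamma)$. By the conditional Markov inequality, with probability at least $1-\beta$ we have, for all $\ell\le N-1$,

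$$\sum_{k\in S_{\ell-1}}\xi_{\ell k}^2\le\Gamma n_{\ell-1},\quad \Big(\sum_{k\in S_{\ell-1}}\theta_k\xi_{\ell k}\Big)^2\le\Gamma A_{\ell-1},\quad \sum_{k\text{ bad}}\theta_k^2\le\frac{H_{\ell-1}}2,\quad \langle v_\ell,\xi_{\ell+1}\rangle^2\le\Gamma .$$

We work on this event.

*Step 1: screening retains signal.* Let $\lambda>1$. If $S_\ell$ contains all good positions, then $H_\ell\ge H_{\ell-1}/2$. Otherwise a good position was discarded, so every $k\in S_\ell$ has $|Z_{\ell k}|\ge2(K_\ell\lambda)^{1/2}$. Since $n_{\ell-1}\le2\lambda n_\ell$, at most $\Gamma n_{\ell-1}/(K_\ell\lambda)\le n_\ell/2$ of these positions have $\xi_{\ell k}^2>K_\ell\lambda$. The others lie in $B_\ell$, and so $H_\ell\ge\lambda n_\ell$. As $H_0=A$, induction gives

$$A_\ell\ge H_\ell\ge2^{-\ell}\min(A,\lambda n_\ell).$$

Also $\lambda n_\ell\ge\max(\lambda,D\lambda^{1-N})\ge D^{1/N}$. If $\lambda=1$, then simply $A_\ell=A$.

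*Step 2: the projections.* If $A_{\ell-1}\ge4\Gamma$, then

$$\langle v_\ell,\theta\rangle\ge\frac{A_{\ell-1}/2}{A_{\ell-1}^{1/2}+(\Gamma n_{\ell-1})^{1/2}} .$$

Otherwise $|\langle v_\ell,\theta\rangle|\le2\Gamma^{1/2}$. Put $x_\ell=A^2/n_{\ell-1}$, which is nondecreasing in $\ell$. With Step 1 we obtain, for some $c=c(N,\beta)>0$,

$$U_\ell\ge c\min(x_\ell,\,A,\,D^{1/N})^{1/2}-c^{-1}, \tag{18}$$

where the term $D^{1/N}$ is omitted if $\lambda=1$.

*Step 3: the product.* Let $R\ge\max(2,4c^{-4})$. If $x_{N-1}\ge R/w$, then (18) gives $T_1\ge c\sqrt R/2$.

Otherwise $n_{N-2}>1$, so $n_\ell\le2D\lambda^{-\ell}$ for $\ell\le N-2$. Since $\sum_{\ell=N-u}^{N-1}(\ell-1)=ue_u$, condition (17) yields

$$\prod_{\ell=N-u}^{N-1}(x_\ell/R)\ge1/w .$$

Delete the factors smaller than one. The inequality persists, and the remaining indices form a nonempty final segment. For these indices the minimum in (18) is $x_\ell\ge R$, so $U_\ell^2\ge c^2x_\ell/4$. Hence again $T_{\bar u}\ge c\sqrt R/2$. This exceeds $x$ when $R$ is large. ∎

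To treat the three tests together, let $1\le\Lambda\le L^4$ and $1\le u\le N-1$, and consider the cases

* (A) $u<h$ or $p\ge2$, with $\lambda_*=1$;
* (B) $u<h<u+1\le N-1$, with $\lambda_*=\Lambda^{2/(u(u+1))}$;
* (C) $h<1$ and $u=1$, with $\lambda_*=(2^{j_*d}\Lambda)^{1/N}$.

Define real numbers $j_*$ and $\rho_*$ by

$$\rho_*^2=(\epsilon^2\lambda_*)^{1-\bar p/2}\,2^{-j_*s'\bar p}=\epsilon^2\big(2^{j_*d}\Lambda^{1/u}\lambda_*^{-e_u}\big)^{1/2}. \tag{19}$$

In cases (A) and (B) we have $\sigma=s'(2+\kappa)$. Eliminating $j_*$ with the help of (16) gives

$$\rho_*^{2\sigma+d}=\epsilon^{2\sigma}\big(\Lambda^{1/u}\lambda_*^{(u-h)/2}\big)^{s'},\qquad j_*/L\to4/(2\sigma+d). \tag{20}$$

In case (C) we have $\sigma=Ns'$ and $\rho_*^2=\epsilon^2\lambda_*=2^{-2j_*s'}$, whence

$$\rho_*^{2\sigma+d}=\epsilon^{2\sigma}\Lambda^{s'},\qquad j_*/L\to2N/(2\sigma+d). \tag{21}$$

For $\Lambda=1$, the values $j_*,\lambda_*$ are those in (12).

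**Lemma A.2** *Let $\bar u\ge u$, and $\bar u\ge u+1$ in case (B). Suppose that, on every range $j+\log_2\lambda=O(L)$,*

$$w(j,\lambda)\gtrsim\Lambda^{-1}\big(1+|j-j_*|+|\log_2(\lambda/\lambda_*)|\big)^{-3}. \tag{22}$$

*Then for all $\beta,x>0$ there is a constant $c$ such that, for small $\epsilon$, $P(T_{\bar u}>x\eta)\ge1-\beta$ whenever $\theta\in B^s_{p,q}(2C)$ and $\|\theta\|_2\ge c\rho_*$.*

PROOF. Put $J=\lfloor j_*\rfloor$ in case (C) or if $p\ge2$, and $J=\lceil L/s'\rceil$ otherwise. By (7), $\sum_{j>J}\|\theta_j\|_2^2\lesssim\rho_*^2$.

For $j\le J$, let $\lambda_j$ be the least power of two that is at least $\max\{1,\lambda_*2^{bd(j-j_*)}\}$. The slope $b$, and a number of factors $u_j$, are chosen as follows.

* For $j>j_*$, take $u_j=u$ and $b\kappa<1<be_u$.
* For $j\le j_*$ in case (A), take $u_j=u$ and $b=0$.
* For $j\le j_*$, take $u_j=u+1$ in case (B) and $u_j=1$ in case (C). In both, take $b>1/N$ with $be_{u_j}<1<b\kappa$.

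These choices are possible by (16). In case (B) we have $\Lambda^{1/(u+1)}\lambda_*^{-e_{u+1}}=\Lambda^{1/u}\lambda_*^{-e_u}$, so (19) always holds with $u_j$ in place of $u$.

If $\lambda_j>1$, then $p<2$. By (7), (16) and (19), the energy that the definition of $A$ leaves out at such a level is

$$\sum_k\theta_{jk}^2\mathbf 1(\theta_{jk}^2<K\lambda_j\eta^2)\lesssim(\epsilon^2\lambda_j)^{1-p/2}2^{-js'p}\lesssim\rho_*^2\,2^{(j-j_*)s'p(b\kappa-1)} .$$

By (19) and (22), $\eta^2$ times the right side of (17), evaluated at $(j,\lambda_j,u_j)$, is at most a constant multiple of

$$\rho_*^2\,(1+|j-j_*|)^{3/2}\,2^{(j-j_*)d(1-be_{u_j})/2}+\epsilon^2L^7 .$$

The powers of two in both bounds decrease geometrically in $|j-j_*|$. Moreover $\epsilon^2L^8=o(\rho_*^2)$. So both bounds have sums $O(\rho_*^2)$ over the levels concerned. If $c$ is large, (17) must therefore hold at some level $j\le J$, determined by $\theta$.

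Finally, $\lambda_j>1$ implies $j\gtrsim L$; in case (C) this uses $b>1/N$. Thus $D_j^{1/N}\ge R/w(j,\lambda_j)$ for small $\epsilon$, and Lemma A.1 applies. ∎

The inequalities defining $b$ are strict, so the same slopes serve for all nearby $s$. The conclusion is therefore uniform over compact intervals of $s$ within one case.

PROOF OF THE UPPER BOUNDS IN THEOREMS 3.1 AND 3.2. The level was established in (10). The weights (12) satisfy (22) with $\Lambda=1$. Lemma A.2 with $u=1$, in case (A) or (C), gives the rate $\rho_*=\rho_N$.

The weights (13) satisfy (22) with $\Lambda=L$ in all three cases. Use case (A) with $u=N-1$ if $h>N-1$ or $p\ge2$, case (B) if $1<h<N-1$, and case (C) if $h<1$. By (20) and (21), $\rho_*=\bar\rho_N$. ∎

PROOF OF THEOREM 3.3. Under $H_0$ the wavelet coefficient sequences of the $2N$ curves are independent and identically distributed. All splits then have the same probability of being the strict maximiser. A union bound over $i$ gives the level.

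Under $H_1$, choose $i$ with $\|\gamma_i-\gamma_1\|_2\ge\rho/2$. In a false split, each half contains curves of both groups. For some enumeration, therefore, $Z_N$ is a difference of two curves of the same group and has mean zero. For $\bar u=1$, the proof of (10) requires only $Z_N$ to be centred. Hence, for large $x$, all false splits have score at most $x\eta$ with probability at least $1-\beta/2$.

The weights (15) satisfy (22) with $\Lambda=L^4$. Apply Lemma A.2 with $u=1$ to each of the $(N!)^2$ enumerations of the true split. Its score exceeds $x\eta$ with probability at least $1-\beta/2$ once $\rho$ is a large multiple of $\rho_*=\rho_NL^{4s'/(2\sigma+d)}$. Since $\sigma\ge2s'$, we have $\rho_*\le\rho_NL$. ∎

### A.2 Lower bounds with independent coefficients

In all lower bounds we take $m_1=f$ with $\int f=0$, and $m_i=0$ for $i\ge2$. Both null hypotheses hold when $f=0$. Both alternatives hold when $f\in B^s_{p,q}(C)$ and $\|f\|_2\ge r\rho$. Only the first group is informative.

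If $P$ and $Q$ are mixtures of null and alternative distributions, the two error probabilities of any test add up to at least $1-\mathrm{TV}(P,Q)$. Also $\mathrm{TV}(P,Q)^2\le\operatorname{Var}_P(dQ/dP)$. So it suffices to find, for every small $c>0$, alternatives whose norm is at least a $c$-dependent multiple of $\rho_*$ and for which $\limsup_{\epsilon\to0}\mathrm{TV}(P,Q)$ tends to zero with $c$.

From now on, coefficients are given in units of $\epsilon$. Each alternative occupies one level $j$ with $|j-j_*|\le1$ and has $\|f\|_2\lesssim\rho_*$. By the first equality in (19), its Besov norm is bounded provided that

$$\begin{aligned}&\text{its nonzero coefficients have modulus of order }\lambda_*^{1/2}&&(p<2),\\&\text{all its coefficients are }O(\epsilon^{-1}\rho_*D_j^{-1/2})&&(p\ge2).\end{aligned} \tag{23}$$

PROOF OF THE LOWER BOUND IN THEOREM 3.1. Let $\Lambda=1$, $j=\lceil j_*\rceil$ and $D=D_j$.

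In case (A) we use Gaussian white noise and Ingster's classical argument. Take $k$ disjoint blocks of $\lfloor D/k\rfloor$ positions. In each, independently, put $\pm\tau$ with a random sign at one random position. For $\tau\le1$ the likelihood ratio has second moment

$$\Big(1+\frac{\cosh(N\tau^2)-1}{\lfloor D/k\rfloor}\Big)^k\le\exp\{O(k^2\tau^4/D)\}.$$

Choose $(k,\tau)=(\lfloor\sqrt D\rfloor,c)$ if $p<2$, and $(k,\tau)=(D,cD^{-1/4})$ if $p\ge2$. The variance is then $O(c^4)$ and $\|f\|_2\asymp c\rho_*$. By (23) the Besov norm is $O(c)$.

In case (C) put $\tau^2=c\lambda_*$, which tends to infinity, and $\vartheta=1/(4\tau^2)$. Let the noise coefficients at level $j$ be independent, taking the value $\tau i$, $i\in\mathbb Z$, with probability proportional to $\vartheta^{|i|}$. Their variance is $2\tau^2\vartheta/(1-\vartheta)^2<1$. Let $f$ have the single coefficient $\tau$ at a uniformly chosen position.

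A shift by $\tau$ has likelihood ratio at most $4\tau^2$ in each replicate. The likelihood ratio of the mixture is thus an average of $D$ independent nonnegative variables with mean one, each bounded by $(4\tau^2)^N$. Its variance is at most $(4\tau^2)^N/D=O(c^N)$. Also $\|f\|_2=\sqrt c\,\rho_*$, and the Besov norm is $O(\sqrt c)$.

In both cases every group can be given the same noise distribution. ∎

PROOF OF THEOREM 3.2(b) FOR $h<1$. Let $\Lambda=L$. The function $j_*(s)$ is continuous, and the limits in (20) and (21) are strictly monotone in $s$. So, in each of the three cases, there is an interval $\mathcal J_0$ of $\asymp L$ levels, all of order $L$, such that every $j\in\mathcal J_0$ equals $j_*(s_j)$ for some $s_j\in\mathcal I$. Following Spokoiny (1996), we mix over these levels.

In case (C), use the noise above independently at all $j\in\mathcal J_0$, with $\tau_j^2=c(2^{jd}L)^{1/N}$. Choose the level of the signal uniformly. The likelihood ratio has variance at most

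$$|\mathcal J_0|^{-2}\sum_{j\in\mathcal J_0}(4\tau_j^2)^N/D_j=O(c^N).$$

For small $c$, the signal at level $j$ lies in $B^{s_j}_{p,q}(C)$ and has norm $\sqrt c\,\bar\rho_N(\epsilon,s_j)$. ∎

### A.3 Lower bounds with dependent coefficients

For the remaining cases we construct uncorrelated noise whose $N$ replicates, with a small probability, look as if they shared a signal. Sections of quadrics are a classical source of such regular structures (Calderbank & Kantor, 1986).

We use the following count (Lidl & Niederreiter, 1997, Theorems 6.26 and 6.27). Let $t$ be an odd prime. A quadratic form of rank $\varrho\ge1$ on an $a$-dimensional space over $\mathbb F_t$ vanishes on exactly

$$\frac{t^{a-1}-1}{t-1}+\omega\,t^{a-1-\varrho/2} \tag{24}$$

lines through the origin. Here $\omega=0$ for odd $\varrho$. For even $\varrho$, $\omega$ is the quadratic character of $(-1)^{\varrho/2}\Delta$, where $\Delta$ is the discriminant of the nondegenerate part of the form.

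**Lemma A.3** *Let $0\le m<N$ and let $n-m$ be even. Suppose that $n$, and also $t$ if $m\ge1$, exceed constants depending on $N$. Put $k_0=t^{(n-m)/2-1}$. There are a finite set $V$ and a random subset $H\subset V$ such that the events $\{v\in H\}$ are pairwise independent with probability $1/t$, and the following holds. For independent copies $H_1,\dots,H_N$, with probability at least $c_Nt^{-\binom{N-m+1}2}$,*

$$\Big|V\cap\bigcap_{\ell\in S}H_\ell\Big|=\frac{t^{n-1-|S|}}{t-1}+k_0+R_S\qquad\text{for all }S\subset\{1,\dots,N\}, \tag{25}$$

*where $|R_S|\le1$ if $|S|\ge m$, and $|R_S|\le3t^{(n-2-|S|)/2}$ otherwise. The constant $c_N>0$ depends only on $N$.*

PROOF. Equip $\mathbb F_t^n$ with a nondegenerate symmetric bilinear form, whose discriminant $\Delta_0$ will be chosen below. Let $V$ be the set of lines on which the form vanishes. Let $H$ consist of the lines in $V$ orthogonal to a uniform random vector $z$. Distinct lines impose linearly independent conditions on $z$, which gives pairwise independence.

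Let $G$ be the Gram matrix of $z_1,\dots,z_N$. Call a symmetric matrix *generic* if its principal submatrix on each $S$ has rank $m_S=\min(|S|,m)$. Suppose that $G$ is generic and that the $z_\ell$ are linearly independent. Let $E_S$ be the span of $\{z_\ell:\ell\in S\}$.

The space $E_S^\perp$ has dimension $n-|S|$, and its radical $E_S\cap E_S^\perp$ has dimension $|S|-m_S$. The form therefore has rank $n-2|S|+m_S$ on $E_S^\perp$. By (24), the left side of (25) equals

$$\frac{t^{n-1-|S|}-1}{t-1}+\omega_S\,t^{(n-m_S)/2-1},\qquad\omega_S\in\{0,\pm1\}.$$

This proves (25) for $|S|<m$.

For $|S|\ge m$, the nondegenerate part of $E_S$ is isometric to that of $E_{\{1,\dots,N\}}$, since both have dimension $m$. Denote its discriminant by $\Delta(G)$, with $\Delta(G)=1$ if $m=0$. The whole space is the orthogonal sum of this part, of $|S|-m$ hyperbolic planes, and of the nondegenerate part of $E_S^\perp$. Each hyperbolic plane has discriminant $-1$. Hence $\omega_S$ is the character of $(-1)^{(n-m)/2}\Delta_0\Delta(G)$, which does not depend on $S$. Choose $\Delta_0$ so that this character is $+1$ for at least half of the generic matrices. For those matrices (25) holds for every $S$.

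It remains to bound the probability. For $m=0$, the only generic matrix is zero. For $m\ge1$, consider the matrices $(I\ X)^\top M(I\ X)$, where $M$ is symmetric of order $m$ and $X$ is $m\times(N-m)$. Each principal minor of order at most $m$ is a nonzero polynomial of bounded degree in $(M,X)$, as one sees by taking $M=I$ and suitable unit vectors as columns of $X$. For large $t$, at least half of the pairs make all these minors nonzero. Such pairs give distinct generic matrices. In either case there are at least $\frac12t^{\binom{N+1}2-\binom{N-m+1}2}$ generic matrices.

A nonzero linear functional of $G$ is a quadratic form of rank at least $n$ in $(z_1,\dots,z_N)$. Its normalised Gauss sum has modulus at most $t^{-n/2}$. By Fourier inversion, $G$ takes each symmetric value with a probability within $t^{-n/2}$ of $t^{-\binom{N+1}2}$. Finally, the $z_\ell$ are linearly dependent with probability at most $t^{N-n}$. The bound follows for large $n$. ∎

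Taking $S=\emptyset$ shows that $t^{n-2}/2\le|V|\le2t^{n-2}$ for large $n$.

**Lemma A.4** *In Lemma A.3, let $B$ be a power of two, with $B=1$ unless $m=0$. Put $M=B|V|$ and $k=Bk_0$. Fix $c\in(0,1/2)$, and let $M\to\infty$ with $tB=M^{o(1)}$. Divide $M$ positions into $\lfloor ck\rfloor$ blocks whose sizes differ by at most one. There are distributions $P,P',Q$ of an $N\times M$ matrix such that:*

*(a) $P$ is a mixture of distributions with independent, identically distributed rows of mean zero and covariance at most $I$;*

*(b) $Q$ is a mixture of the same kind, except that the mean has exactly one nonzero entry in each block, of modulus $(t-1)/\sqrt t$;*

*(c) $P\ge\delta P'$ with $\delta=c_NB^{1-N}t^{-\binom{N-m+1}2}$, and $\mathrm{TV}(P',Q)\le C_N\sqrt c+o(1)$, where $C_N$ depends only on $N$.*

PROOF. Let $(O_{ya})$ be a Hadamard matrix of order $B$, and let $y$ be a uniform row index independent of $H$. The vector

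$$X(a,v)=\sqrt t\,O_{ya}\{\mathbf 1(v\in H)-1/t\},\qquad a\le B,\quad v\in V,$$

has mean zero and covariance $(1-1/t)I$. Take $N$ independent copies as the rows of a matrix. Then *scramble* the matrix: multiply each column independently by $0$, $1$ or $-1$, with probabilities $1-c$, $c/2$ and $c/2$, and permute the columns uniformly. Let $P$ be the resulting distribution. Conditioning on the scrambling proves (a).

Let $P'$ be the conditional distribution given that $y_1=\dots=y_N$ and that (25) holds. Then $P\ge\delta P'$. We compare $P'$ with $Q$ in two steps.

*Step 1: independent columns.* On the conditioning event, each unscrambled column equals, up to sign, $\sqrt t\,(\mathbf 1(\ell\in S)-1/t)_{\ell\le N}$ for some $S$. Call $S$ its *type*, and let $n_S$ count the columns of that type.

For comparison, draw $M$ independent columns as follows. With probability $k/M$ a column is a *signal column*, of type $\{1,\dots,N\}$. Otherwise its type contains each $\ell$ independently with probability $1/t$. Let $n_S'$ be the type counts and $\bar n_S$ their means. Let $Q_0$ be the distribution of this matrix after scrambling. Since $k=M^{1/2+o(1)}$, we have $\bar n_S\asymp Mt^{-|S|}\to\infty$.

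Applying (25) to $S$ and to $\emptyset$ gives

$$\sum_{S'\supset S}(n_{S'}-\bar n_{S'})=B\,(R_S-t^{-|S|}R_\emptyset)=O\big((Mt^{-|S|})^{1/2}\big).$$

By inclusion and exclusion, $|n_S-\bar n_S|\lesssim\bar n_S^{1/2}$. Also $\operatorname{Var}(n_S')\le\bar n_S$.

Given the type counts, the numbers of columns of each type that scrambling leaves nonzero are independent binomial variables with success probability $c$. These numbers determine the conditional distribution of the scrambled matrix, in the same way in both constructions. By unimodality, the total variation distance between $\mathrm{Bin}(i,c)$ and $\mathrm{Bin}(i+1,c)$ is $c$ times the largest atom of the former. Hence

$$\mathrm{TV}\big(\mathrm{Bin}(i,c),\mathrm{Bin}(i',c)\big)\lesssim|i-i'|\,\{c/\min(i,i')\}^{1/2}.$$

Summing over the $2^N$ types and averaging over the counts gives $\mathrm{TV}(P',Q_0)\le C_N\sqrt c+o(1)$.

*Step 2: one signal per block.* Under $Q_0$ the columns are independent with distribution $(1-\pi)F+\pi F_1$, where $\pi=ck/M$. Here $F_1$ is the distribution of a signal column with a random sign. The distribution $F$ mixes the zero column with a randomly signed column of independent centred entries. The function $g=dF_1/dF-1$ satisfies $-1\le g\le M^{o(1)}$.

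Define $Q$ by giving one uniformly chosen column in each block the distribution $F_1$ and all others the distribution $F$, independently. Conditioning on the chosen positions, the zero columns and the signs proves (b).

Consider a block of size $b$. Then $b=M^{1/2+o(1)}$ and $|1/b-\pi|\le M^{-1+o(1)}$. The densities of $Q_0$ and $Q$ on this block, relative to $F^{\otimes b}$, are $\prod_i(1+\pi g_i)$ and $1+b^{-1}\sum_ig_i$, where $g_i$ is $g$ evaluated at column $i$. The first is at least $(1-\pi)^b\gtrsim1$. By orthogonality, their squared distance in $L^2(F^{\otimes b})$ is

$$b(\pi-1/b)^2\,\mathbb E_Fg^2+\sum_{i\ge2}\binom bi(\pi^2\mathbb E_Fg^2)^i\le M^{-1+o(1)}.$$

So the chi-squared divergence on each block is at most $M^{-1+o(1)}$. There are $M^{1/2+o(1)}$ independent blocks, and therefore $\mathrm{TV}(Q,Q_0)\to0$. ∎

PROOF OF THEOREM 3.2(b) IN THE REMAINING CASES. Let $\Lambda=L$, and let $\mathcal J_0$ and $s_j$ be as in Section A.2. We choose a set $\mathcal J\subset\mathcal J_0$ with $|\mathcal J|\gtrsim L$. For each $j\in\mathcal J$ we choose parameters in Lemma A.4 such that $M\le D_j\lesssim M$ and $\delta\gtrsim1/(cL)$. The constants in these three bounds will not depend on $c$.

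*Case (A), with $u=N-1$.* Take $\mathcal J=\mathcal J_0$, $m=0$, $t=3$ and $B\asymp(cL)^{1/(N-1)}$. Let $n$ be the largest even integer for which $M\le D_j$. Then $k\asymp(BM)^{1/2}$. Up to constants depending on $c$, the signal has entries of order $1=\lambda_*^{1/2}$ and squared norm $(D_jL^{1/(N-1)})^{1/2}\asymp\rho_*^2/\epsilon^2$.

*Case (B).* Take $m=N-u$, $B=1$ and a prime $t\in[t_c,2t_c]$, where $t_c=(cL)^{2/(u(u+1))}$. Then $\delta\gtrsim1/(cL)$. Up to constants depending on $c$, the signal has entries of order $t^{1/2}\asymp\lambda_*^{1/2}$ and squared norm

$$kt\asymp(D_jt^{2-N+u})^{1/2}\asymp(D_jL^{1/u}\lambda_*^{-e_u})^{1/2}\asymp\rho_*^2/\epsilon^2 .$$

We must check that enough levels admit such a choice. The pair $(t,n)$ serves the level $\lceil x\rceil+1$, where $x=(n-2)d^{-1}\log_2t$. For fixed $t$, the values of $x$ form an arithmetic progression with step $2d^{-1}\log_2t$.

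Put $y=\log t_c$. By Chebyshev's bound, $[t_c,2t_c]$ contains $\gtrsim t_c/y$ primes, so we can select $\lfloor y\rfloor$ of them at mutual distances $\gtrsim t_c/y^2$. Their steps are of order $y$, and each prime serves $\asymp L/y$ distinct levels of $\mathcal J_0$.

Two of these steps differ by some $\zeta$ with $y^{-2}\lesssim\zeta\le2$. Modulo the second step, the first progression advances by $\zeta$ per term, and it makes $O(1+L\zeta/y^2)$ revolutions within $\mathcal J_0$. In each revolution, $O(1/\zeta)$ of its terms lie within distance one of the second progression. So two primes share $O(y^2+L/y^2)=O(L/y^2)$ levels.

If $\iota_j$ primes serve level $j$, it follows that $\sum_j\iota_j\asymp L$ and $\sum_j\iota_j^2\lesssim L$. By the Cauchy–Schwarz inequality, the set $\mathcal J$ of levels served has $|\mathcal J|\gtrsim L$.

*Membership of the Besov balls.* For $p<2$, the signals satisfy (23). For $p\ge2$, apply the discrete cosine transform within each block, to every row and under both hypotheses. This map is orthogonal, so it preserves the covariance bound. On a block of size $b$ its entries are at most $(2/b)^{1/2}$ in modulus. As each block holds one signal entry, (23) is again satisfied. Finally, multiply signal and noise by one constant in $(0,1]$, so that the signal at level $j$ lies in $B^{s_j}_{p,q}(C)$. Its norm is still at least a $c$-dependent multiple of $\bar\rho_N(\epsilon,s_j)$.

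*Mixing over levels.* Let $P_j,P_j',Q_j$ be the resulting distributions at level $j$. Let all unused coefficients, and all other groups, be free of noise. The product $P=\bigotimes_{j\in\mathcal J}P_j$ is a mixture of null distributions satisfying (3). Obtain $\bar Q$, respectively $\bar P'$, by replacing one uniformly chosen factor $P_j$ by $Q_j$, respectively $P_j'$. Then $\bar Q$ is a mixture of alternatives, and

$$\mathrm{TV}(\bar P',\bar Q)\le C_N\sqrt c+o(1).$$

Under $P$, the ratio $d\bar P'/dP$ is an average of $|\mathcal J|$ independent nonnegative variables with mean one, each bounded by $O(cL)$. Its variance is therefore $O(c)$. Thus $\limsup_{\epsilon\to0}\mathrm{TV}(P,\bar Q)=O(\sqrt c)$, which completes the proof. ∎
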